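# How long does selection take to shape a large lexicon?

Claude

*Autonomous unpublished manuscript*

## Abstract

Woensdregt et al. (2021) proved that a Bayesian model of cultural language evolution is NP-hard, and proposed to scale it up by finding constraints that make learning tractable. We show that tractable learning is not enough. In their model each child learns from one parent, chosen in proportion to fitness. We bound how much such selection can raise the probability of any history of languages, for any learner. We then consider linear-time learners with a uniform bias over lexicons that give each of $n$ referents one signal. Referents receive equal exposure, and each word changes fitness by a factor $1+O(1/n)$. Whatever the bottleneck and error rate, a population of subexponential size $N$ needs $\Omega(n^2/\log N)$ generations to shape a constant fraction of a random initial lexicon. If $N=o(n/\log n)$, it needs exponentially many. For selection against ambiguity, the first bound is optimal when $N\ge n^{1+\Omega(1)}$, and the population threshold is optimal up to a factor $O(\log^2 n)$. No complexity-theoretic conjecture is used.

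**Keywords:** language evolution, iterated learning, selection, scaling, lower bounds

## Introduction

> That natural selection will always act with extreme slowness, I fully admit.
> Darwin (1859, p. 108)

Simulations of language evolution typically involve a handful of words, while human vocabularies contain tens of thousands. Woensdregt, Spike, de Haan, Wareham, van Rooij, and Blokpoel (2021) argued that this gap matters for theory. They formalized iterated Bayesian learning with fitness-based choice of cultural parents, and proved that computing even one generation is NP-hard. They concluded that we cannot tell whether regularities seen in small simulations persist in large ones. Their preferred remedy is to constrain the model until learning becomes tractable.

Here we ask how far that remedy can go. We start from its best case, in which Bayesian learning amounts to counting. We then examine a simple regularity: selecting parents for communicative success makes the lexicon less ambiguous. (For a finding of this kind in a richer model, see Woensdregt, Cummins, & Smith, 2021.)

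In this case the scaling question can be settled by proof. With $n$ referents and $n$ signals, a random lexicon has a success rate of about 63%. For populations between $n^{1+\Omega(1)}$ and subexponential size, raising this to 90% takes $\Theta(n^2/\log N)$ generations under the best choice of bottleneck and error rate. Concretely, take 50,000 words, seven billion agents and 100,000 generations, with fitness equal to one plus the success rate. The probability that any agent ever reaches 90% is below $10^{-200}$.

This obstacle is polynomial, and it concerns generations and agents, where NP-hardness concerns computation time. However, it is unconditional, it needs no specially constructed bias, and it remains when every agent learns exactly. Its source is a general inequality about selection, which also gives a nearly tight bound for a standard evolutionary algorithm.

## Models of transmission and selection

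Without selection, a chain of learners who sample from their posterior converges to the learners' bias (Griffiths & Kalish, 2007). Fitness is added to explain why languages serve communication better than the bias alone predicts (e.g. Brochhagen, Franke, & van Rooij, 2018). With one parent per child, the result is a Wright–Fisher process in which learning plays the role of mutation.

Population geneticists know two reasons why such processes adapt slowly. First, fitness differences much smaller than $1/N$ are swamped by chance. This is well understood when mutations are rare (Sella & Hirsh, 2005). Second, improvements in different lineages compete with each other (Desai & Fisher, 2007). Kelly (2013) proved an upper bound on the resulting rate of adaptation for additive fitness and fixed parameters. Held, Klemmer, and Lässig (2019) argued, using approximations, that this competition has a cost superlinear in the number of traits. Our bounds express these two familiar effects. What is new is that they hold at all mutation rates, including time-varying ones, and for fitness that may be non-additive and depend on the rest of the population.

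Measuring selection by how far it moves probabilities from their neutral values goes back to Kimura (1961). The closest general result we know is due to Hledík, Barton, and Tkačik (2022). They bound the growth of Kullback–Leibler divergence by $N$ times a cost of selection, such as the fitness variance. That cost depends on how the population evolves. Our bound applies to each history separately, uses only that history and the model's inputs, and has an exponent that grows at most logarithmically in $N$.

With two signals, the process is also known as the evolutionary algorithm with fitness-proportionate selection. Its standard benchmark is OneMax, the number of ones in an $n$-bit string. Exponential lower bounds are known for mutation rates of order $1/n$ (Lehre, 2011; Dang, Eremeev, & Lehre, 2019; Doerr, 2020), following Neumann, Oliveto, and Witt (2009). Much smaller rates escape these bounds, and Doerr and Kötzing (2020) obtain $O(n^3\log^2 n)$ fitness evaluations. We know of no comparable lower bound covering those rates. We obtain $\Omega(n^3/\log^2 n)$ for every schedule of rates in $[0,1/2]$.

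## Computational-level model

We iterate the one-generation model of Woensdregt et al. (2021). The children of a generation share a bias and a distribution of referential intentions, and utterances are sampled afresh for each child. Production, error and learning can then be summarized by one quantity. We write $K_t(x,y)$ for the probability that a child in generation $t$ acquires hypothesis $y$ from a parent with hypothesis $x$. This probability may be intractable to compute.

**ITERATED CULTURAL EVOLUTION**

*Input:* A finite hypothesis space $H$, a possibly random generation 0 of $N\ge2$ founders, transmission probabilities $K_1,\dots,K_G$, and a rule that gives each agent a positive fitness. The rule may consult the whole population and its past.

*Output:* Generations $1,\dots,G$, each of $N$ agents. Independently, each child in generation $t$ chooses a parent $i$ with probability $f_i/\sum_j f_j$ and draws its hypothesis from $K_t(x_i,\cdot)$. Here $f_i$ and $x_i$ are the parent's fitness and hypothesis.

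We measure the strength of selection by a pseudometric $d$ on $H$ such that any two agents in the same generation satisfy

$$f_i\le e^{d(x_i,x_j)}f_j. \tag{1}$$

If fitness is a fixed function of the hypothesis, this is no restriction: take $d(x,y)=|\ln f(x)-\ln f(y)|$.

The tractable special case is as follows.

**WORD-BY-WORD EVOLUTION**

*Input:* A set $R$ of $n$ referents, a set $S$ of $q\ge2$ signals, and one agent type.

- The bias is uniform over lexicons $l:R\to S$. Each founder is distributed according to the bias, with any dependence between founders.
- For referent $r$, a parent utters $l(r)$. With probability $\varepsilon_t<1-1/q$, a uniformly chosen other signal is uttered instead. The learner's likelihood includes this error.
- The numbers of utterances a child hears for the different referents are independent and identically distributed, for example constant or Poisson.
- This exposure distribution (the bottleneck) and $\varepsilon_t$ may follow any schedule fixed in advance.

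*Output:* As above. Each child adopts a most probable lexicon, breaking ties uniformly.

The posterior factorizes over referents, so the child simply takes the most frequent signal for each. Our lower bounds also hold if children sample from the posterior.

Let $\Delta(l,l')$ be the number of referents on which two lexicons differ. We call fitness *$\sigma$-smooth*, for $\sigma>0$, if (1) holds with $d=\sigma\Delta/n$. A *statistic* is a function $\varphi$ with $|\varphi(l)-\varphi(l')|\le\Delta(l,l')$, and $\bar\varphi$ is its mean under the bias.

Our main example is the number $v(l)$ of distinct signals in $l$. Suppose two agents share $l$, no errors occur, and the listener guesses uniformly among the referents of the signal heard. Their success rate is then $v(l)/n$. For $q=n$ its mean tends to $1-1/e$. The fitness $1+v/n$ is 1-smooth. One plus an agent's average success with its whole generation, as speaker and as listener, is 2-smooth, because changing one word affects one utterance and the interpretation of two signals.

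## Analyses

We state and interpret the results here. Full proofs are in the Appendix. Throughout, $L=\ln N$.

The *history* of an agent in generation $G$ is the sequence $\gamma=(\gamma_0,\dots,\gamma_G)$ of hypotheses along its line of descent. Let $Q(\gamma)$ be the probability that a uniformly chosen agent has history $\gamma$. Without selection this probability would be

$$P(\gamma)=p_0(\gamma_0)\prod_{t=1}^G K_t(\gamma_{t-1},\gamma_t),$$

where $p_0$ is the distribution of a uniformly chosen founder. Define

$$u_t=\max_x\sum_y K_t(x,y)\,d(x,y),\qquad \Lambda(\gamma)=\sum_{t=1}^G\bigl(d(\gamma_{t-1},\gamma_t)+u_t\bigr).$$

Thus $\Lambda$ adds the change that occurs along $\gamma$ to the largest change expected from transmission alone.

**Theorem 1.** *In ITERATED CULTURAL EVOLUTION with fitness satisfying (1), every history $\gamma$ has*

$$Q(\gamma)\le N\,P(\gamma)\exp\Bigl(\min\bigl\{2\sqrt{GL\,\Lambda(\gamma)},\ 6(N+1)L\,\Lambda(\gamma)\bigr\}\Bigr).$$

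Theorem 1 holds for any lexicon space, agent types, production model and bias, including those that make learning NP-hard. It says that faithful transmission gives selection little to work with. One can supply more variation by making transmission less faithful, but then earlier gains are forgotten. The next theorem shows that, for word-by-word learners, no schedule escapes this trade-off.

**Theorem 2.** *In WORD-BY-WORD EVOLUTION with $\sigma$-smooth fitness, let $X$ be the lexicon of a uniformly chosen agent in generation $G$, and let*

$$B=\min\bigl\{\sqrt{\sigma GL},\ 6\sigma(N+1)L\bigr\}.$$

*For every statistic $\varphi$ and every $z\ge0$,*

$$\Pr\bigl(\varphi(X)\ge\bar\varphi+z\bigr)\le N\exp\Bigl(7B-\frac{z^2}{16n}\Bigr).$$

*Moreover, $X$ can be coupled with a lexicon drawn from the bias so that the two differ, in expectation, on at most $4\sqrt{n(L+7B)}$ referents.*

Neither the bottleneck nor the error rate appears in these bounds. As long as $L+B=o(n)$, an evolved lexicon is a sample from the bias with a vanishing fraction of its words edited.

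**Corollary 3.** *Fix $\sigma,\delta>0$. There is a $c>0$ such that the following holds for large $n$ in WORD-BY-WORD EVOLUTION with $\sigma$-smooth fitness. Suppose that $N\le e^{cn}$ and that either*

1. *$G\le cn^2/\ln N$, or*
2. *$N\ln N\le cn$ and $G\le e^{cn}$.*

*Then for each statistic $\varphi$, with probability at least $1-e^{-cn}$, every agent in generations $0,\dots,G$ has $|\varphi-\bar\varphi|<\delta n$. Smoothness can be dropped if the fitness is $\varphi$ itself, with $\varphi\ge0$ and $\bar\varphi\ge n/2$.*

The last clause covers fitness proportional to success, $f=v$, when $q=n$. It also covers OneMax, since bitwise mutation is the case $q=2$. For OneMax with $N\le e^{cn}$, either exponentially many generations are needed, or $N=\Omega(n/\log n)$ and $\Omega(n^2/\log N)$ generations are needed. In both cases, with high probability, $\Omega(n^3/\log^2 n)$ individuals are evaluated before the optimum appears. So no tuning of the mutation rate in $[0,1/2]$ can improve the cubic exponent of Doerr and Kötzing (2020).

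Next we show that both conditions in Corollary 3 are close to the best possible.

**Theorem 4.** *Fix $\delta\in(0,1)$. Consider WORD-BY-WORD EVOLUTION with $q=n$, one utterance per referent, and fitness $1+v/n$ or $v$. There is a $C$ such that, whenever $n$ is large and $Cn\ln n\le N\le e^{\delta n}$, some time-independent error rate has the following property. From any founders, with probability at least $1-1/n$, there is a generation*

$$t\le \frac{Cn^2}{\ln\bigl(N/(n\ln n)\bigr)}$$

*in which at least half of the agents have $v\ge(1-\delta)n$.*

Fix a target success rate strictly between $1-1/e$ and 1, and fix $\eta>0$. By Corollary 3 and Theorem 4, the optimal number of generations is $\Theta(n^2/\ln N)$ throughout the range $n^{1+\eta}\le N\le e^{cn}$. The smallest population that reaches the target in polynomially many generations lies between orders $n/\ln n$ and $n\ln n$.

Finally, the constants in Theorem 1 are small enough to matter at realistic sizes.

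**Corollary 5.** *In WORD-BY-WORD EVOLUTION with $n=q=50{,}000$, $N\le7\times10^9$ and 1-smooth fitness, the probability that any agent in generations $0,\dots,10^5$ has $v\ge0.9n$ is below $10^{-200}$.*

The population size is taken from the first footnote of Woensdregt et al. (2021). At 25 years per generation, the period is 2.5 million years.

## Discussion

Woensdregt et al. (2021) warned against assuming that a model would behave in the same way if only it could be run at scale. We have given a natural case in which that assumption is false. The learners are exact and fast, yet on a human time scale selection cannot bring a large lexicon close to being unambiguous.

One may object that a quadratic bound is polynomial, and so counts as tractable. But the steps counted here are human generations, and there have been few of them. A larger population helps little, since squaring it only halves the lower bound.

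A second objection is that real learners are biased, for instance against homonyms. Such a bias may well produce unambiguous lexicons quickly. The explanation then relies on the bias. A small simulation can suggest that selection alone would do equally well, and our results show that this inference is unsafe.

A modeller who wants selection to shape large lexicons has several options. One is stronger selection. Theorem 2 says how much is needed: when $\ln N=o(n)$, shaping a constant fraction of the words requires $\sigma=\Omega(n^2/(G\ln N))$. Another is a structured bias under which one change affects many words, as in models of compositionality (Kirby, Tamariz, Cornish, & Smith, 2015). Theorem 2 does not cover such biases. A third is to let children combine words from several parents, which takes the model outside Theorem 1.

We leave open whether the quadratic bound holds for a fixed smooth fitness function under unequal exposure, such as Zipfian frequencies. A factor $\log^2 n$ also remains in the population threshold. In any case, an argument that a model scales needs to count generations and agents as well as the computation done by each learner.

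## Appendix: Proofs

### Proof of Theorem 1

We count the agents that follow $\gamma$, and divide by the number of agents that resemble them. The denominator is borrowed from similarity-sensitive measures of diversity (Leinster & Cobbold, 2012). Similar agents have similar fitness, so selection has little effect on the ratio.

Put $\psi(y)=y+y(1-y)/N$. On $[0,1]$ this function is increasing and concave, has slope at most $1+1/N$, and satisfies $\psi(0)=0$ and $\psi(y)\ge y$.

**Lemma A.** *If $Y_1,\dots,Y_N$ are independent and identically distributed in $[0,1]$, and $W=Y_2+\dots+Y_N$, then*

$$N\,\mathbb E\Bigl[\frac1{1+W}\Bigr]\,\mathbb E\,\psi(Y_1)\le1.$$

*Proof.* With the convention $0/0=0$,

$$\frac{Y_1}{Y_1+W}-\frac{Y_1}{1+W}=\frac{Y_1(1-Y_1)}{(Y_1+W)(1+W)}\ge\frac{Y_1(1-Y_1)}{N(1+W)}.$$

Hence $\psi(Y_1)/(1+W)\le Y_1/(Y_1+W)$. By symmetry the right side has expectation at most $1/N$. By independence the expectation of the left side factorizes. ∎

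**The ratio.** Fix $\gamma$ and a nonincreasing function $k:[0,\infty)\to[0,1]$ with $k(0)=1$. Let $m_t$ be the number of agents in generation $t$ with history $(\gamma_0,\dots,\gamma_t)$. Let $\rho_t=\sum_j k(d(\gamma_t,x_j))$, summed over all agents of that generation. Set $Z_t=m_t/\rho_t$, with $Z_t=0$ if $m_t=0$. When $m_t>0$ we have $1\le\rho_t\le N$. Therefore

$$\mathbb E Z_0\le Np_0(\gamma_0),\qquad Q(\gamma)=\mathbb E\,m_G/N\le\mathbb E Z_G. \tag{2}$$

**One generation.** Condition on everything up to generation $t-1$, including its fitness values. If $m_{t-1}=0$ then $Z_t=0$, so assume $m=m_{t-1}>0$. Write

$$x=\gamma_{t-1},\quad x'=\gamma_t,\quad \rho=\rho_{t-1},\quad a=d(x,x')+u_t.$$

For each parent $j$ put $d_j=d(x,x_j)$. By (1), all parents with hypothesis $x$ are chosen with the same probability $\nu$, and parent $j$ is chosen with probability at least $\nu e^{-d_j}$.

Let $Y_i=k(d(x',y_i))$, where $y_i$ is the hypothesis of child $i$. Each child has history $(\gamma_0,\dots,\gamma_t)$ with probability $m\nu K_t(x,x')$, and in that case its $Y_i$ equals 1. The children are independent, so

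$$\mathbb E Z_t=m\nu K_t(x,x')\,N\,\mathbb E\frac1{1+W}.$$

For each parent $j$, draw $y$ from $K_t(x_j,\cdot)$ and put $a_j=d(x,x')+d(x_j,y)$. Then $\mathbb E a_j\le a$ and $d(x',y)\le d_j+a_j$. Hence $\mathbb E\psi(Y_1)\ge\nu D$, where

$$D=\sum_j e^{-d_j}\,\mathbb E\,\psi\bigl(k(d_j+a_j)\bigr).$$

Lemma A, together with the trivial bound $\nu\,\mathbb E[1/(1+W)]\le1$, gives

$$\mathbb E Z_t\le m\,K_t(x,x')\min\{1/D,\ N\}. \tag{3}$$

**First bound.** Take $k(z)=e^{-\kappa z}$ with $\kappa>0$. Using $\psi(y)\ge y$, Jensen's inequality twice, and $\rho\ge1$,

$$D\ge e^{-\kappa a}\sum_j k(d_j)^{1+1/\kappa}\ge e^{-\kappa a}N(\rho/N)^{1+1/\kappa}\ge e^{-\kappa a-L/\kappa}\rho.$$

So (3) gives $\mathbb E Z_t\le Z_{t-1}K_t(x,x')\,e^{\kappa a+L/\kappa}$. Iterating and using (2),

$$Q(\gamma)\le NP(\gamma)\exp\bigl(\kappa\Lambda(\gamma)+GL/\kappa\bigr). \tag{4}$$

The infimum of the exponent over $\kappa>0$ is $2\sqrt{GL\Lambda(\gamma)}$.

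**Second bound.** Take $\kappa=3(N+1)L$, $b=N^{-3}$, and

$$k(z)=\frac{\max\{0,\ e^{-\kappa z}-b\}}{1-b}.$$

This function vanishes from $z_0=1/(N+1)$ onwards. We need two properties of it. The first is

$$e^{-z}\psi(k(z))\ge k(z). \tag{5}$$

For $z\ge z_0$ both sides are zero. On $[0,z_0]$ it suffices to show $1+(1-k(z))/N\ge e^z$. The left side is concave and the right side is convex. The inequality holds at $0$, and it holds at $z_0$ because $\ln(1+1/N)\ge1/(N+1)$. This proves (5).

The second property is that, for $z,z'\ge0$,

$$\psi(k(z+z'))\ge e^{-\kappa z'}\psi(k(z))-\frac{1-e^{-\kappa z'}}{N^2}. \tag{6}$$

Indeed, the definition of $k$ gives

$$k(z+z')\ge e^{-\kappa z'}k(z)-(1-e^{-\kappa z'})\frac b{1-b}.$$

Now use the monotonicity and slope bound of $\psi$, and the concavity inequality $\psi(\lambda y)\ge\lambda\psi(y)$ for $\lambda\in[0,1]$. Since $(1+1/N)/(N^3-1)\le N^{-2}$ for $N\ge2$, (6) follows.

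Put $\lambda=e^{-\kappa a}$. The right side of (6) is an increasing affine function of $e^{-\kappa z'}$, and $\mathbb E e^{-\kappa a_j}\ge\lambda$. So (5) and (6) yield

$$D\ge\lambda\rho-(1-\lambda)/N.$$

If $\lambda\ge1/N$, then $D\ge\lambda\rho-\lambda(1-\lambda)\rho=\lambda^2\rho$. If $\lambda<1/N$, then $N\le N^2/\rho\le1/(\lambda^2\rho)$. In both cases (3) gives

$$\mathbb E Z_t\le Z_{t-1}K_t(x,x')\,e^{2\kappa a}.$$

Iterating and using (2) gives the exponent $2\kappa\Lambda(\gamma)=6(N+1)L\Lambda(\gamma)$. ∎

The proof allows random founders and arbitrary dependence of fitness on the past. We may therefore apply Theorem 1 with any generation in the role of the founders.

### Proof of Theorem 2

**Lemma B.** *In WORD-BY-WORD EVOLUTION there are numbers $\mu_t\in[0,1]$ such that $K_t$ acts independently on each word. It redraws the word uniformly from $S$ with probability $\mu_t$, and otherwise keeps it.*

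*Proof.* The data and the posterior factorize over referents, and all referents are treated alike. Consider one referent. By symmetry, the child acquires the parent's signal with a probability $p$ that does not depend on that signal, and all other signals are equally likely.

Let $p_s(o)$ be the probability of data $o$ when the parent's signal is $s$. Let $g_s(o)$ be the probability that the learner chooses $s$ given $o$. For both maximizers and samplers, these two quantities are ordered alike in $s$. Chebyshev's sum inequality gives

$$p=\frac1q\sum_o\sum_s p_s(o)g_s(o)\ge\frac1{q^2}\sum_o\sum_s p_s(o)=\frac1q.$$

Take $\mu_t=q(1-p)/(q-1)$. ∎

Our lower bounds use nothing about transmission beyond Lemma B. In particular, they apply to bitwise mutation at any rates $\mu_t/2\in[0,1/2]$.

We use two standard estimates. The first is the bounded differences inequality (McDiarmid, 1989). If $F$ is a function of $n$ independent variables, each of which can change it by at most $\alpha$, then for real $\xi$ and $z\ge0$,

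$$\mathbb E e^{\xi(F-\mathbb EF)}\le e^{\xi^2n\alpha^2/8},\qquad \Pr(F\ge\mathbb EF+z)\le e^{-2z^2/(n\alpha^2)}. \tag{7}$$

For the second, consider a period in which $\sum\mu_t\le M$, and let $J$ be the number of word changes along a history in that period. Without selection, $J$ is at most the number of redraws, which is a sum of independent Bernoulli variables. So for $\xi\ge0$,

$$\mathbb E_Pe^{\xi J}\le\exp\bigl((e^\xi-1)nM\bigr). \tag{8}$$

Since $u_t\le\sigma\mu_t$, we also have $\Lambda\le\sigma(M+J/n)$ for that period.

If $G=0$, the theorem follows from (7). If $B>n/2$, both claims are trivial, because lexicons differ on at most $n$ referents. So assume $0<B\le n/2$.

**Comparison over a final period.** Put $t_0=G$. For $j\ge1$, let $t_j$ be the least $t\ge0$ with $\sum_{t<i\le G}\mu_i\le j$. Let $j^*$ be the first $j\ge1$ with $t_j=0$.

Apply Theorem 1 with generation $t_j$ as the founders, and write $P_j$ for the corresponding distribution without selection. Whichever term attains the minimum in $B$, the exponent in Theorem 1 is at most $B+B\Lambda/\sigma$. For the first term this is the inequality of arithmetic and geometric means, and for the second it is immediate. The exponent is therefore at most $B(1+j)+BJ/n$.

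Now use Cauchy–Schwarz and (8) with $\xi=2B/n\le1$, for which $e^\xi-1\le2\xi$. For every function $F\ge0$ of the history from $t_j$ onwards, we obtain

$$\mathbb E_QF\le Ne^{B(1+3j)}\bigl(\mathbb E_{P_j}F^2\bigr)^{1/2}. \tag{9}$$

**Forgetting.** Let $\varphi_t(l)$ be the expected value of $\varphi$ in generation $G$, for a chain without selection that is at $l$ in generation $t$. Couple two such chains by giving them the same redraws. This shows that one word changes $\varphi_t$ by at most $\prod_{t<i\le G}(1-\mu_i)$.

For $2\le j\le j^*$ we have $t_{j-1}>0$, so minimality gives $\sum_{t_{j-1}<i\le G}\mu_i>j-2$. Hence one word changes $\varphi_{t_{j-1}}$ by at most $e^{2-j}\le2^{2-j}$. The bound $2^{2-j}$ also holds for $j=1$.

Write $(X_0,\dots,X_G)$ for the history, and define

$$D_j=\varphi_{t_{j-1}}(X_{t_{j-1}})-\varphi_{t_j}(X_{t_j})\quad(j<j^*),\qquad D_{j^*}=\varphi_{t_{j^*-1}}(X_{t_{j^*-1}})-\bar\varphi.$$

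These differences sum to $\varphi(X)-\bar\varphi$.

For $j<j^*$, work under $P_j$ and condition on $X_{t_j}$. The words of $X_{t_{j-1}}$ are then independent, and $D_j$ has mean zero. For $j=j^*$ the same holds without conditioning, because the chain is uniformly distributed at all times. So for $\lambda>0$, (7) gives

$$\mathbb E_{P_j}e^{2^{j+1}\lambda D_j}\le e^{8\lambda^2n}.$$

By (9), $\mathbb E_Qe^{2^j\lambda D_j}\le N\exp\bigl(B(1+3j)+4\lambda^2n\bigr)$.

**Conclusion.** Apply Hölder's inequality with weights $2^{-j}$. Since $\sum2^{-j}\le1$ and $\sum j2^{-j}\le2$,

$$\mathbb E_Qe^{\lambda(\varphi(X)-\bar\varphi)}\le\prod_{j\le j^*}\bigl(\mathbb E_Qe^{2^j\lambda D_j}\bigr)^{2^{-j}}\le Ne^{7B+4\lambda^2n}.$$

Markov's inequality with $\lambda=z/(8n)$ gives the tail bound. Jensen's inequality gives

$$\mathbb E\varphi(X)-\bar\varphi\le\inf_{\lambda>0}\Bigl(\frac{L+7B}\lambda+4\lambda n\Bigr)=4\sqrt{n(L+7B)}.$$

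By Kantorovich–Rubinstein duality, the supremum of the left side over all statistics equals the least expected value of $\Delta$ over all couplings of $X$ with the bias. ∎

### Proof of Corollary 3

Under either condition, $B\le n\max\{\sqrt{\sigma c},\,9\sigma c\}$. Apply Theorem 2 to $\varphi$ and $-\varphi$ in each generation, and take a union bound over agents. The failure probability is at most

$$2(G+1)N^2\exp\bigl(7B-\delta^2n/16\bigr).$$

This is at most $e^{-cn}$ if $c$ is small enough and $n$ is large.

For the last clause we may assume $\delta\le1/4$. The fitness $\max\{\varphi,n/4\}$ is 4-smooth, so the conclusion holds for it. A run with this fitness can be coupled with a run with fitness $\varphi$. The two agree up to and including the first generation that contains an agent with $|\varphi-\bar\varphi|\ge\delta n$. Their failure probabilities are therefore equal. ∎

### Proof of Theorem 4

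We advance the population level by level, as in Lehre (2011) and Doerr and Kötzing (2020). To gain the logarithmic factor we advance many words per stage, using exponential weights of the kind that Neumann et al. (2009) used for lower bounds.

**Parameters.** Rescale fitness to $n+v$ or $v$. Let $A=16/\delta^2$, and let $w$ be the largest integer with $256A^{2w}n\ln n\le N$. For $C\ge256A^2$ we have $1\le w\le\delta n/4$. Maximality gives $N/(n\ln n)<A^{6w}$.

Put $U=w/(16n)\le1/64$ and $\mu=U/n$. With one utterance per referent, the error rate $\varepsilon=\mu(1-1/n)$ gives redraw probability $\mu$.

A *stage* begins when at least half of the agents have $v\ge v_0$, for an integer $v_0<(1-\delta)n$. It ends as soon as at least half have $v\ge v_0+w$. Call an agent *advanced* if it has $v\ge v_0+2w$. Give each agent the weight

$$V=\begin{cases}A^{\min\{v-v_0,\,2w\}}&\text{if }v\ge v_0,\\0&\text{otherwise.}\end{cases}$$

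The largest possible weight is $V^*=A^{2w}$. Let $W_t$ be the total weight $t$ generations into the stage, so that $W_0\ge N/2$.

**Learning.** With probability at least $1-U$, no word is redrawn. A parent who is not advanced has $n-v\ge\delta n/2$. It therefore has at least $\delta n/2$ unused signals, and at least $\delta n/2$ referents that share their signal. Redrawing just one of these referents to an unused signal increases $v$ by one. This happens with probability at least

$$(\delta n/2)\,\mu\,(1-U)\,(\delta/2)\ge\delta^2U/8=2U/A.$$

So the child's expected weight is at least $g$, where $g=(1-U)V^*$ for an advanced parent and $g=(1+U)V$ for any other parent.

**Selection.** Suppose the stage has not ended, and let $p$ be the fraction of advanced agents. Let $F\le2n$ be the fitness at $v=v_0+2w$. Advanced agents have fitness at least $F$. All others have fitness at most $F$, and at least half of the population has fitness at most $F-w$. An advanced parent is therefore chosen with probability at least

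$$\frac{pF}{F-w/2}\ge p\,(1+4U).$$

The function $g-(V^*/2)\mathbf 1_{\rm advanced}$ is nondecreasing in $v$, because $(1+U)/A\le1/2-U$. Its fitness-weighted mean is thus at least its plain mean. It follows that the fitness-weighted mean of $g$ exceeds the plain mean of $g$ by at least $2UpV^*$. The plain mean of $g$ is $(1+U)W_t/N-2UpV^*$. Hence

$$\mathbb E[W_{t+1}\mid\text{past}]\ge(1+U)W_t.$$

**Length of a stage.** Let $\theta_0=U/(2V^*)$. For $0<\theta\le\theta_0$ we have $e^{-\theta V}\le1-\theta(1-U/4)V$. Children are independent, so while the stage lasts,

$$\mathbb E[e^{-\theta W_{t+1}}\mid\text{past}]\le e^{-\theta(1-U/4)(1+U)W_t}\le e^{-\theta(1+U/2)W_t}.$$

Put $\theta_t=\theta_0(1+U/2)^{-t}$, and let $E_t$ be the event that the stage has not ended by time $t$. By induction,

$$\mathbb E\bigl[e^{-\theta_tW_t}\mathbf 1_{E_t}\bigr]\le e^{-\theta_0N/2}.$$

Take $\tau=\lceil\ln(4V^*)/\ln(1+U/2)\rceil$, which is $O_\delta(n)$. Since $W_\tau\le NV^*$, we have $\theta_\tau W_\tau\le\theta_0N/4$. Therefore

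$$\Pr(E_\tau)\le e^{-\theta_0N/4}=\exp\Bigl(-\frac{wN}{128nV^*}\Bigr)\le n^{-2}.$$

Starting from $v_0=0$, at most $n/w$ stages are needed. With probability at least $1-1/n$, they take at most $n\tau/w$ generations in total. Since $w>\ln(N/(n\ln n))/(6\ln A)$, the theorem follows. ∎

### Proof of Corollary 5

Fix a generation $G\le10^5$. Let $t_1$ be the least $t\ge0$ with $\sum_{t<i\le G}\mu_i\le1$. Let $P$ be the distribution without selection that has generation $t_1$ as its founders, and let $E$ be the event $v(X_G)\ge0.9n$.

Under $P$, the distribution of $X_G$ is a mixture of distributions of the following kind: start from a fixed lexicon, and redraw each word independently with a probability $\beta\ge1-1/e$. If $t_1=0$, this holds with $\beta=1$. Otherwise, $X_{t_1}$ is itself distributed as a mixture of the $K_{t_1}(l,\cdot)$, and $\sum_{t_1\le i\le G}\mu_i>1$.

Suppose the fixed lexicon uses signal $s$ for $n_s$ referents. The $n_s$ have mean 1, so by convexity the expected number of unused signals is

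$$\sum_s\bigl(\beta(1-1/n)\bigr)^{n_s}(1-\beta/n)^{n-n_s}\ge(n-1)\beta(1-\beta/n)^{n-1}\ge(n-1)\beta e^{-\beta}\ge0.335n.$$

By (7), $P(E)\le\exp(-2\cdot0.235^2n)=e^{-5522.5}$.

Apply (4) with $\kappa=1000$, $L\le23$ and $\Lambda\le1+J/n$. Then Hölder's inequality and (8) give

$$Q(E)\le Ne^{3300}\,\mathbb E_P\bigl[e^{0.02J}\mathbf 1_E\bigr]\le Ne^{3300}\bigl(\mathbb E_Pe^{0.2J}\bigr)^{0.1}P(E)^{0.9}\le Ne^{3300+1108-4970}.$$

A union bound over agents and generations gives

$$(10^5+1)N^2e^{-562}\le e^{-504}<10^{-200}.\qquad∎$$
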